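\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sb}{\mathbb S}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\bt}{\mathbf t}
\newcommand{\by}{\mathbf y}
\newcommand{\e}{\varepsilon}
\newcommand{\hl}{|\nabla|}
\newcommand{\Sine}{\mathrm{Sine}_\beta}
\newcommand{\pv}{\mathrm{p.v.}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

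\title{Optimal mixing exponent and total variation universality\\ in the bulk of one-cut $\beta$-ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $\beta$-ensembles with an analytic, regular one-cut potential, for any fixed $\beta>0$. Lengths are measured in mean spacings, and $\alpha=\min(1,2/\beta)$. We show that the configurations in two bulk intervals of lengths $\ell_1,\ell_2\ge1$ at distance $d\ge\ell_1,\ell_2$ are independent up to an error $Cd^{\e}(\ell_1\ell_2/d^2)^{\alpha}$ in total variation, uniformly in the number of particles $N$. The same holds for $\Sine$, and $\alpha$ cannot be increased. We also show that the configuration in a bulk interval of length $\ell\ge1$ is within $CN^{\e}(\ell/N)^\alpha$ of $\Sine$ in total variation. Consequently, at mesoscopic and larger separations and up to a factor $N^\e$, the GUE bound on the covariance of two resolvents holds exactly when $\beta\le2$. This answers a question of Zhang in that range. The upper bounds come from a monotone coupling, the first loop equation and an iteration over scales. The lower bounds use Assiotis's asymptotics for the pair correlation of $\Sine$.
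\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Decay of correlations}

The subject of this paper is the rate at which distant parts of the spectrum become independent under the $\beta$-ensemble
\begin{equation}\label{d:ens}
d\nu(\mathbf x)=\frac1{Z_N}\prod_{i<j}|x_i-x_j|^\beta\exp\Big(-\frac{\beta N}2\sum_{k=1}^NV(x_k)\Big)\,d\mathbf x .
\end{equation}
The parameter $\beta>0$ is fixed, and $V(x)=x^2/2$ gives the Gaussian ensemble (G$\beta$E). The following standard assumption is in force throughout.

\begin{assumption}\label{a:V}
$V$ is real analytic and $\inf V''>-\infty$. Either $V$ is a polynomial tending to $+\infty$ at $\pm\infty$, or $V(x)\ge(2+c)\log|x|$ and $|V'(x)|\le C|x|$ for large $|x|$. The equilibrium density $\rho$ is supported on one interval $[E_-,E_+]$, where it is a positive function times $\sqrt{(x-E_-)(E_+-x)}$. The function $V(x)/2-\int\log|x-y|\rho(y)dy$ attains its minimum only on $[E_-,E_+]$.
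\end{assumption}

Let $s(z)=\frac1N\sum_k(x_k-z)^{-1}$ and write $z=E_z+i\eta_z$. In his work on linear statistics of low regularity, Zhang \cite[\S3.2 of the first version]{Zh26} asked whether the bulk estimate\footnote{The bound in \cite{Zh26} has a subpolynomial factor in place of $N^\e$, and a further term $\min(\eta_z,\eta_w)^2$ in the denominator. When that term dominates, the estimate follows from the local law. A later version of \cite{Zh26} withdraws the original argument and proves the CLT for $\beta\le2$ by other means. We use no result from either version.}
\begin{equation}\label{e:question}
N^2\,|\Cov(s(z),s(w))|\lesssim \frac{N^\e}{|E_z-E_w|^2}
\end{equation}
holds for general $\beta$ and $V$, with no loss when $\eta_z,\eta_w\ll1/N$. For the GUE it is \cite[Proposition 8.4]{LaSo22}. Behind this lies a more basic question: how much can \emph{any} observation in one part of a log-gas reveal about another part?

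Haldane \cite{Ha81} and Forrester \cite{Fo84} predicted that the decay of correlations changes at $\beta=2$. Set
\[
\alpha:=\min(1,2/\beta).
\]
For the $\Sine$ process of unit intensity, Assiotis \cite[Theorem 1.1]{As26}, building on Qu and Valk\'o \cite{QuVa25}, proved that the truncated pair correlation function satisfies
\begin{equation}\label{e:FH}
\mathfrak h_\beta(d)=-\frac1{\beta\pi^2d^2}+2\Gamma(1+2/\beta)^2\,\frac{\cos 2\pi d}{(2\pi d)^{4/\beta}}+o(d^{-2\alpha}),\qquad d\to\infty .
\end{equation}
The proof rests on an exact representation of this one function. Dumaz and Malvy \cite{DuMa26} obtained polynomial decay, with a non-optimal exponent, for averaged truncated correlations of $\Sine$ of every order. Assiotis and Suzuki \cite{AsSu26} proved tail triviality. For general $V$ and $\beta\ge1$, Erd\H{o}s and Yau \cite{ErYa15} used the Helffer--Sj\"ostrand representation to gain a small power for covariances involving smooth functions of gaps. For circular Riesz gases, the optimal decay of gap correlations is due to Boursier \cite{Bo22}.

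We obtain the optimal exponent for all bounded observables at once. Unfold the spectrum by
\[
\T(x)=N\int_{-\infty}^x\rho,\qquad \X=\{\T(x_1),\dots,\T(x_N)\},\qquad \mathcal B=[\kappa N,(1-\kappa)N],
\]
where $\kappa>0$ is fixed. Let $\PP_I$ be the law of $\X\cap I$, and let $\Sb_I$ be the law of the unit intensity $\Sine$ process restricted to $I$. Write $\|\pi\|=\sup_{|F|\le1}|\pi(F)|$ for the total variation norm. The dependence between two disjoint intervals is recorded by the signed measures
\[
\Delta_N=\PP_{I_1\cup I_2}-\PP_{I_1}\otimes\PP_{I_2},\qquad \Delta_\infty=\Sb_{I_1\cup I_2}-\Sb_{I_1}\otimes\Sb_{I_2}.
\]

\begin{theorem}[Mixing]\label{t:mix}
Let $\beta,\kappa,\e>0$ and let $V$ satisfy Assumption \ref{a:V}. There is a constant $C$ such that, for all $N$ and all intervals $I_1,I_2\subset\mathcal B$ at distance $d$ with lengths $\ell_1,\ell_2\in[1,d]$,
\begin{equation}\label{e:mix}
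\|\Delta_N\|\le Cd^{\e}\Big(\frac{\ell_1\ell_2}{d^2}\Big)^{\alpha}.
\end{equation}
The same bound holds for $\Delta_\infty$ and any such intervals of $\R$. Neither statement remains true if $\alpha$ is increased.
\end{theorem}

The proof also identifies the local law, and the dependence itself, with those of $\Sine$.

\begin{theorem}[Universality in total variation]\label{t:univ}
Let $\beta,\kappa,\e,D>0$ and let $V$ satisfy Assumption \ref{a:V}. There is a constant $C$ such that the following hold for all $N$ and every interval $I\subset\mathcal B$ of length $\ell\ge1$.
\begin{enumerate}
\item[(i)] $\|\PP_I-\Sb_I\|\le CN^\e(\ell/N)^\alpha$.
\item[(ii)] Let $\ell\le d\le N$, and condition on all the $x_k$ for which $\T(x_k)$ is at distance at least $d$ from $I$. With probability at least $1-Cd^{-D}$, the conditional law of $\X\cap I$ is within $Cd^\e(\ell/d)^\alpha$ of $\Sb_I$.
\item[(iii)] For $I_1,I_2$ as in Theorem \ref{t:mix},
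\[
\|\Delta_N-\Delta_\infty\|\le CN^\e\Big(\frac{\ell_1\ell_2}{d^2}\Big)^{\alpha}\Big(\frac dN\Big)^\alpha .
\]
\end{enumerate}
\end{theorem}

Bulk universality for $\beta$-ensembles is well established for smooth local observables \cite{BEY14a,Sh14,ErYa15,BFG15}, and we do not use it. Part (i) holds at a fixed energy and covers every event involving up to $N^{1-c}$ consecutive eigenvalues. For even $\beta$, the rate $N^{-2/\beta}$ is the size of the oscillating correction to the G$\beta$E density \cite{DeFo06}. We do not prove a matching lower bound in (i).

Test functions narrower than the mean spacing are handled by a Wegner estimate. Let $\mathfrak h_N=R_2-R_1\otimes R_1$, where $R_1,R_2$ are the first two correlation functions of $\X$.

\begin{corollary}\label{c:two}
Let $\beta,\kappa,\e,\tau,A>0$ and let $V$ satisfy Assumption \ref{a:V}.
\begin{enumerate}
\item[(a)] As $N\to\infty$, $\mathfrak h_N(t,t')$ is given by the right side of \eqref{e:FH} with $d=|t-t'|$, uniformly over $t,t'\in\mathcal B$ with $N^\tau\le d\le N^{1-\tau}$.
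\item[(b)] Suppose that $\T(E_z),\T(E_w)\in\mathcal B$, that $d:=|\T(E_z)-\T(E_w)|\ge N^\tau$, and that $N^{-A}\le|\eta_z|,|\eta_w|\le1$. Then
\[
|\Cov(s(z),s(w))|\le CN^\e d^{-2\alpha}.
\]
If $\beta>2$, $\eta_z=\eta_w=N^{-2}$ and $d\le N^{1-\tau}$ is an integer, then $\Cov(\im s(z),\im s(w))\asymp d^{-4/\beta}$ for large $N$.
\end{enumerate}
\end{corollary}

Since $d\asymp N|E_z-E_w|$, the estimate \eqref{e:question} holds in this range if and only if $\beta\le2$.

Here is the mechanism. Freeze the particles outside a window of length $L$ and look at a window of length $\ell$ in its centre. A monotone coupling shows that the microscopic details of the frozen particles do not matter. Their remaining effect is to displace the interior by a harmonic function for $(-\Delta)^{1/2}$, which on the small window is a translation up to an error $\ell/L$. The intermediate scales add a Gaussian translation of variance $\sigma^2\approx\log(L/\ell)/(\beta\pi^2)$. Translation by an integer is almost invisible, so only the first Fourier mode modulo $1$ survives, and it has size $e^{-2\pi^2\sigma^2}\asymp(\ell/L)^{2/\beta}$. These steps have errors $L^{-1/8}$, so they are sharp only when $\ell$ is close to $L$. An iteration in which the gains multiply then reaches all scales.

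Several ingredients have antecedents. The resampling kernels are those of the DLR equations in \cite{DHLM21}, and conditioning on a rigid exterior goes back to \cite{BEY14a}. The lattice inequality for ordered log-gases is known; see for instance \cite{BKM24}. Harmonic couplings for gradient interface models are due to Miller \cite{Mi11}. The extraction of a Gaussian translation is a static form of an idea used with Dyson Brownian motion in \cite{BEYY16,LaSo22,Zh26}, and the logarithmic vector field that produces it is in the spirit of McBryan and Spencer \cite{McSp77}.

\subsection{Organization and notation of the paper}\label{s:notation}

Section \ref{s:cond} introduces the resampling kernels and relates them to \eqref{d:ens}. The iteration over scales is in \S\ref{s:multi}. The theorems are proved in \S\ref{s:main} and the corollary in \S\ref{s:sub}. The estimate between nearby scales, on which all of this rests, is proved in \S\ref{s:base}.

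Let $m(z)=\int\rho(x)(x-z)^{-1}dx$. Besides \eqref{e:FH}, we import three facts about $\beta$-ensembles.
\begin{itemize}
\item The local law \cite[Theorem 1.1]{BMP22}: for $E_z$ in a compact subset of $(E_-,E_+)$, $0<|\eta_z|\le\eta_0$, and all $N,q\ge1$,
\begin{equation}\label{e:LL}
\|s(z)-m(z)\|_{L^q(\nu)}\le \frac{C_q}{N|\eta_z|}.
\end{equation}
\item Rigidity \cite[Theorem 2.4]{BEY14b}, used only in \S\ref{s:sub}: for all $\e,D>0$ and large $N$,
\begin{equation}\label{e:rig}
\nu\Big(\sup_x\big|\#\{k:x_k\le x\}-\T(x)\big|>N^\e\Big)\le N^{-D}.
\end{equation}
\item For the G$\beta$E, $\X-N/2$ converges in distribution to the stationary process $\Sine$ \cite{VaVi09}.
\end{itemize}

The proofs use a large parameter $R$, which may be much smaller than $N$. All objects may depend on $R$, whereas $c,C,\delta$ do not. An event has \emph{overwhelming probability} if its complement has probability $O(R^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le R^{o(1)}Y$. For random quantities this must hold with overwhelming probability and a deterministic $o(1)$. By a diagonal argument, it suffices to have $|X|\le R^\e Y$ in this sense for each $\e>0$. A statement proved for every $R$-dependent choice of an object is automatically uniform in that object, since we may apply it to a nearly worst choice. All lengths will be at most $R^C$, all error bounds at least $R^{-C}$, and all random variables will have polynomially bounded moments. We therefore discard events of overwhelmingly small probability without comment.

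A \emph{window} is a bounded open interval, and $J(L)=(-L,L)$. We fix a smooth even $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$ and a smooth probability density $\phi$ supported in $[-1,1]$, and put $\phi_r=r^{-1}\phi(\cdot/r)$. Finally,
\[
\hl v(t)=\frac1\pi\frac{d}{dt}\,\pv\!\int\frac{v(u)}{t-u}\,du
\]
is the operator with Fourier multiplier $|\xi|$.

\subsection{AI use statement}

The arguments and the text of this paper were produced by an AI model, Claude.

\section{Conditional measures}\label{s:cond}

\subsection{Resampling kernels and monotonicity}

A \emph{configuration} is a strictly increasing sequence $\bt=(t_j)_{j\in\Z}$ with $t_j-j$ bounded. We also regard it as a set. It is \emph{regular} if $\sup_j|t_j-j|\prec1$. Its \emph{height function} is
\[
h(t)=t-\max\{j:t_j\le t\},
\]
so that $\sum_j\delta_{t_j}=dt-dh$, and regularity means $\|h\|_\infty\prec1$. If $\bt,\bt'$ have the same labels in a window $J$, then
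\begin{equation}\label{e:parts}
\sum_{t_j\in J}\big(f(t_j)-f(t_j')\big)=\int_J(h-h')\,df .
\end{equation}
The truncation $\bt^{[r]}=(\bt\cap J(r))\cup(\Z\setminus J(r))$ of a regular configuration is regular.

The kernel $\mu_J^{\bt}$ is the law of the configuration $\by$ obtained by resampling the points of $\bt$ in $J$, keeping their labels, with density proportional to
\[
\prod_{i<k}(y_k-y_i)^\beta\prod_ie^{\beta U(y_i)},\qquad U'(y)=\pv\sum_{t_j\notin J}\frac1{y-t_j}.
\]
Here the $y_i$ are increasing and lie in $J$, and the principal value is the limit of the sum over $|t_j|\le T$. The kernels commute with translations. They are also consistent: under $\mu^{\bt}_J$, given the points outside a subwindow $J'$, or given all but some consecutive points, the conditional law is again a kernel.

\begin{lemma}[Monotonicity]\label{l:mono}
Suppose that $\bt\cap J$ and $\bt'\cap J'$ carry the same labels, that $t_j\le t_j'$ for all other labels, and that each endpoint of $J$ is at most the corresponding endpoint of $J'$. Then $\mu_J^{\bt}$ and $\mu_{J'}^{\bt'}$ can be coupled so that $y_j\le y_j'$ for all $j$.
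\end{lemma}

\begin{proof}
By concavity of the logarithm, whenever $a<b$ and $a'<b'$,
\[
(b\wedge b'-a\wedge a')(b\vee b'-a\vee a')\ge(b-a)(b'-a').
\]
Multiply over all pairs of labels in $[-K,K]$ that contain a resampled label, and let $K\to\infty$. The two densities then satisfy $p(\by\wedge\by')p'(\by\vee\by')\ge p(\by)p'(\by')$. By the Holley--Preston inequality \cite{KaRi80}, this implies $\int Fp\le\int Fp'$ for bounded increasing $F$. Strassen's theorem provides the coupling.
\end{proof}

For $v\in C_c^\infty(J)$, let $\partial_v=\sum_jv(y_j)\partial_{y_j}$ be the derivative along the flow of $v$.

\begin{lemma}[Loop equation]\label{l:loop}
Let $|J|\ge2$, and let $F$ be bounded, with $\partial_vF$ bounded. Then
\begin{equation}\label{e:loop}
\mu_J^{\bt}(\partial_vF)=\mu_J^{\bt}\big(F\,(Y_v+\mathcal E_v)\big),\qquad Y_v=\beta\pi\int_\R h\,\hl v,
\end{equation}
where $h$ is the height function of $\by$ and $|\mathcal E_v|\le C(1+\|h\|_\infty^2)(\|v''\|_1+\|v'''\|_1)\log|J|$.
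\end{lemma}

\begin{proof}
Put $K(t,u)=(v(t)-v(u))/(t-u)$. The flow preserves the ordered configurations in $J$. Changing variables along it gives \eqref{e:loop} with
\[
-(Y_v+\mathcal E_v)=\Big(1-\frac\beta2\Big)\sum_jv'(y_j)+\frac\beta2\lim_{T\to\infty}\sum_{|y_j|,|y_k|\le T}K(y_j,y_k).
\]
Insert $\sum\delta_{y_j}=dt-dh$. The integral of $K$ over $[-T,T]^2$ tends to $0$, and $\int_{-T}^TK(t,u)du\to-\pv\int v(u)(t-u)^{-1}du$. After integration by parts the cross terms give $-Y_v$, which leaves
\[
-\mathcal E_v=\Big(1-\frac\beta2\Big)\int hv''+\frac\beta2\iint h(t)h(u)\,\partial_t\partial_uK\,dt\,du .
\]
Lemma \ref{l:mixed} finishes the proof.
\end{proof}

\subsection{Representation for the conditional law}

Let $J$ be a window, $\bt$ a configuration and $\by$ a resampled one. Put $\varsigma=\sum_{t_j\in J}(\delta_{y_j}-\delta_{t_j})$. A \emph{tilt of radius $r$} is a real function of $\by$ of the form
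\begin{equation}\label{e:tilt}
W=\int f\,d\varsigma+\iint g\,d\varsigma\,d\varsigma ,
\end{equation}
where $f$ and $g$ are holomorphic and $O_\prec(1)$ when their arguments lie in the complex disc of radius $r$ about the centre of $J$.

\begin{lemma}\label{l:cond}
There is $c_0=c_0(\kappa,V)>0$ with the following property. Let $N\ge R/c_0$ and $L\le R/8$, and move the origin to any point of $\mathcal B$. With overwhelming probability, $\bt=\X^{[R]}$ is regular, and the law of $\X\cap J(L)$ given the other particles is proportional to $e^W\mu^{\bt}_{J(L)}$ for a tilt $W$ of radius $R/4$. Moreover, $\|\#(\X\cap J(r))\|_{L^q}\le C_qr$ for $1\le r\le R$.
\end{lemma}

\begin{proof}
Let $\psi$ be supported in an interval of length $r\ge1$ inside $J(2R)$, with $|\psi^{(p)}|\le Cr^{-p}$ for $p\le2$. Put $\varphi=\psi\circ\T$ and $\tilde\varphi(x+i\eta)=(\varphi(x)+i\eta\varphi'(x))\chi(N\eta/r)$. Then $|\bar\partial\tilde\varphi|\le C|\eta|(N/r)^2$, with support in a box of side $Cr/N$, and
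\[
\sum_{t\in\X}\psi(t)-\int\psi=\frac N\pi\int\bar\partial\tilde\varphi(z)\,(s(z)-m(z))\,d^2z .
\]
By \eqref{e:LL} and Minkowski's inequality, this has $L^q$ norm at most $C_q$. The last claim follows. The indicator of a subinterval of $J(R+1)$ lies between two sums of $O(\log R)$ such functions whose integrals differ by $O(1)$. Markov's inequality and a union bound over integer endpoints show that $\bt$ is regular.

For small $c_0$, the inverse $\gamma$ of the unfolding is univalent on $|t|<2c_0N$, with $N\gamma'\,\rho\circ\gamma=1$. Dividing the conditional density by that of $\mu^{\bt}_{J(L)}$ gives, up to a constant factor, the exponential of \eqref{e:tilt} with
\[
g(t,u)=\frac\beta2\log\frac{\gamma(t)-\gamma(u)}{\gamma'(0)(t-u)},\qquad f(0)=0,\qquad f'=\Big(1-\frac\beta2\Big)\frac{\gamma''}{\gamma'}+\beta G,
\]
\[
G(t)=-N\gamma'(t)\Big(s(\gamma(t))+\frac12V'(\gamma(t))\Big)-\pv\sum_{j\in\Z}\frac1{t-t_j}.
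\]
Clearly $g=O(1)$ and $\gamma''/\gamma'=O(1/N)$. The poles of $G$ in $|t|<R$ cancel. For $\pm\im t>0$ we have $(m+\frac12V')(\gamma(t))=\pm i\pi\rho(\gamma(t))$, while the sum in $G$ equals $\mp i\pi+O(\|h\|_\infty/|\im t|)$. Hence
\[
|\im t|\,|G(t)|\le CN|\im\gamma(t)|\,|(s-m)(\gamma(t))|+C\|h\|_\infty .
\]
By \eqref{e:LL}, the average of this over the circle $|t|=R/2$ is $O_\prec(1)$. On that circle $|t^2-R^2/4|=R|\im t|$. Cauchy's formula for $(t^2-R^2/4)G(t)$ therefore gives $G\prec1/R$ on $|t|\le R/4$, and so $f\prec1$ there.
\end{proof}

By Markov's inequality, with overwhelming probability this conditional law is \emph{rigid}, by which we mean that its samples are regular with overwhelming probability. Monotonicity extends this to every regular boundary condition.

\begin{lemma}\label{l:rigid}
If $\bt$ is regular and $|J|\le R^C$, then $\mu_J^{\bt}$ is rigid.
\end{lemma}

\begin{proof}
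Let $n=\#(\bt\cap J)$ and $L=R^{C+1}$. Apply Lemma \ref{l:cond} with $L^3$ in place of $R$. There are $O(L)$ points in $J(L)$ and each moves by at most $2L$, so $W\prec L^{-1}$ for \emph{all} resampled configurations. Hence some kernel on $J(L)$ is rigid. Conditioning on all but $n$ consecutive points, we find a regular $\bt'$ and a window $J'$ containing $n$ of its points for which $\mu^{\bt'}_{J'}$ is rigid. After an integer translation and a relabelling, these points have the same labels as $\bt\cap J$. Then $(\bt,J)$ lies between the translates of $(\bt',J')$ by $\pm R^{o(1)}$, and Lemma \ref{l:mono} applies.
\end{proof}

We next expand tilts in moments. If $J$ has centre $c$ and half-length $L$, set
\[
\mathfrak m_p^J=\sum_{y_j\in J}\bigg(\Big(\frac{y_j-c}L\Big)^p-\frac12\int_{-1}^1u^p\,du\bigg),\qquad p\ge1 .
\]
On regular configurations, integration by parts gives $\mathfrak m_p^J\prec1$ uniformly in $p$. A \emph{slow polynomial} on $J$ is a polynomial of degree at most $k$ in $\mathfrak m^J_1,\dots,\mathfrak m^J_k$, with $k$ independent of $R$ and coefficients $O_\prec(1)$.

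Let $J'\subset J$ have half-length $L'$. By the binomial theorem, $\mathfrak m_p^J$ is the sum of a quantity unchanged by resampling in $J'$ and $L'/L$ times a bounded linear combination of $\mathfrak m_1^{J'},\dots,\mathfrak m_p^{J'}$. So when a regular configuration is resampled in $J'$, a slow polynomial on $J$ decomposes as
\begin{equation}\label{e:subwindow}
\Pi=\Pi_{J'}+\frac{L'}L\,\Pi',
\end{equation}
where $\Pi_{J'}\prec1$ is unchanged by the resampling and $\Pi'$ is slow on $J'$.

\begin{lemma}\label{l:tilt}
Let $\bt$ be regular, let $J$ have half-length $L$, and let $W$ be a tilt of radius $r\ge R^\delta L$. Suppose that the probability measure $Q\propto e^W\mu^{\bt}_J$ is rigid. Then for every $D$ there is a slow polynomial $\Pi$ such that
\[
\big\|Q-\big(1+\tfrac Lr\Pi\big)\mu_J^{\bt}\big\|=O(R^{-D}).
\]
The same holds for a product of two kernels of half-length $L$, when $W$ is the sum of two such tilts and a cross term $\iint g\,d\varsigma_1d\varsigma_2$ with $g$ holomorphic and $O_\prec(1)$ on the product of the two discs. In that case $\Pi$ is a sum of $O(1)$ products of slow polynomials on the two windows.
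\end{lemma}

\begin{proof}
The measure $\varsigma$ has mass zero, and $\int(t-c)^pd\varsigma=L^p(\mathfrak m_p^J(\by)-\mathfrak m_p^J(\bt))$. By Cauchy's estimates, on regular configurations $W\prec L/r$, and truncating the Taylor series of $f$, $g$ and the exponential at order $k$ causes an error $O_\prec(R^{-\delta k})$. Both $Q$ and $\mu^{\bt}_J$ are rigid. Hence the normalizing constant is $1+O_\prec(L/r)$, and the other configurations contribute negligibly. The proof for two windows is identical.
\end{proof}

\section{Decay of correlations}

\subsection{Decomposition into scales}\label{s:multi}

An \emph{observable on $J$} is a measurable function $O$ of the unlabelled set $\by\cap J$, with $|O|\le(R+\#(\by\cap J))^C$. The next estimate is proved in \S\ref{s:base}.

\begin{proposition}[Nearby scales]\label{p:base}
Let $R^\delta\le L\le R^C$ and $L^{7/8}\le\ell\le L$. If $O$ is an observable on $J(\ell)$ with $|O|\le1$, and $\bt,\bt'$ are regular, then
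\[
\mu^{\bt}_{J(L)}(O)-\mu^{\bt'}_{J(L)}(O)\prec(\ell/L)^\alpha .
\]
\end{proposition}

Since the interaction has infinite range, a conditional expectation of a local observable is no longer local. To iterate Proposition \ref{p:base} we must also control the response to distant particles, and we build this into the definition.

\begin{definition}
An observable $O$ has \emph{size $\omega$ on $J$} if $\mu_J^{\bt}(O\,\Pi)\prec\omega$ for every regular $\bt$ and every slow polynomial $\Pi$ on $J$.
\end{definition}

An observable bounded by $1$ has size $1$.

\begin{proposition}[All scales]\label{p:all}
Let $R^\delta\le\ell\le L\le R^C$. If an observable $O$ on $J(\ell)$ has size $\omega$ there, then $O-\mu^{\Z}_{J(L)}(O)$ has size $\omega(\ell/L)^\alpha$ on $J(L)$.
\end{proposition}

\begin{proof}
It suffices to treat $L\le\ell^{8/7}$, because a bounded number of such steps reaches any $L\le R^C$.

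Put $\Phi(\by)=\mu^{\by}_{J(\ell)}(O)$, so that $\Phi\prec\omega$ on regular configurations. Fix $\delta'>0$ and let $r\ge r_0:=R^{\delta'}\ell$. For regular $\by$, integration by parts shows that the fields $U'$ of $\by$ and $\by^{[r]}$ differ by a holomorphic function that is $O_\prec(1/r)$ on the disc of radius $r/2$. So their kernels on $J(\ell)$ differ by a tilt of radius $r/2$. Lemmas \ref{l:rigid} and \ref{l:tilt}, together with the definition of size, give
\begin{equation}\label{e:quasi}
\Phi(\by)-\Phi(\by^{[r]})\prec\omega\ell/r .
\end{equation}

Let $r_0\le L'\le L$. With $r$ running over the numbers $2^kr_0\le L'/2$, $k\ge0$,
\[
\Phi(\by)=\Phi(\by^{[r_0]})+\sum_r\big(\Phi(\by^{[2r]})-\Phi(\by^{[r]})\big)+O_\prec(\omega\ell/L').
\]
The first term is an observable on $J(r_0)$. The term with index $r$ is an observable on $J(2r)$, and it is $O_\prec(\omega\ell/r)$ on regular configurations. We truncate each term at its bound and apply Proposition \ref{p:base}. By consistency $\mu^{\bt}_{J(L')}(O)=\mu^{\bt}_{J(L')}(\Phi)$, so for regular $\bt,\bt'$,
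\[
\mu^{\bt}_{J(L')}(O)-\mu^{\bt'}_{J(L')}(O)\prec\omega\Big(\frac{r_0}{L'}\Big)^\alpha+\sum_r\frac{\omega\ell}r\Big(\frac r{L'}\Big)^\alpha+\frac{\omega\ell}{L'}\prec R^{\delta'}\omega\Big(\frac\ell{L'}\Big)^\alpha .
\]
Here we used $\alpha\le1$. The final bound is trivial for $\ell\le L'\le r_0$, and $\delta'$ is arbitrary. The number $\bar O=\mu^\Z_{J(L)}(O)$ is an average of $\mu^{\bt'}_{J(L')}(O)$ over $\bt'$ that are regular with overwhelming probability. Therefore
\begin{equation}\label{e:osc}
\mu^{\bt}_{J(L')}(O-\bar O)\prec\omega(\ell/L')^\alpha\qquad\text{for all }\ell\le L'\le L .
\end{equation}

Now let $\Pi$ be slow on $J(L)$. Choose $\ell=L_0\le L_1\le\dots\le L_n=L$ with $L_{i+1}\le2L_i$ and $n=O(\log R)$, and write
\[
\Pi=(\Pi-\Pi_{J(\ell)})+\sum_{i<n}\big(\Pi_{J(L_i)}-\Pi_{J(L_{i+1})}\big)+\Pi_{J(L)} .
\]
By \eqref{e:subwindow}, the $i$th term of the sum is $O_\prec(L_i/L)$ and is unchanged by resampling in $J(L_i)$. By \eqref{e:osc}, it contributes $O_\prec(\omega(\ell/L_i)^\alpha L_i/L)$ to $\mu^{\bt}_{J(L)}((O-\bar O)\Pi)$. The last term is handled in the same way. The first term is $\ell/L$ times a slow polynomial on $J(\ell)$, and $\bar O\prec\omega$, so it contributes $O_\prec(\omega\ell/L)$. Each contribution is $O_\prec(\omega(\ell/L)^\alpha)$.
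\end{proof}

We now return to the ensemble. Write $\Sb(O)$ for the expectation under $\Sine$.

\begin{corollary}\label{c:transfer}
Let $R^\delta\le\ell\le L\le R^{1-\delta}$, and let $O$ be an observable of size $\omega$ on $J(\ell)$. Then $O-\Sb(O)$ has size $\omega(\ell/L)^\alpha$ on $J(L)$. In the setting of Lemma \ref{l:cond}, on an event of overwhelming probability that does not depend on $O$,
\begin{equation}\label{e:transfer}
\E\big[O\,\big|\,\text{particles outside }J(L)\big]-\Sb(O)\prec\omega(\ell/L)^\alpha .
\end{equation}
\end{corollary}

\begin{proof}
Lemmas \ref{l:cond} and \ref{l:tilt} and Proposition \ref{p:all} give both claims with $\bar O=\mu^\Z_{J(L)}(O)$ in place of $\Sb(O)$. In particular,
\begin{equation}\label{e:uniformN}
\E[O]-\bar O\prec\omega(\ell/L)^\alpha\qquad\text{uniformly in }N\ge R/c_0 .
\end{equation}
Apply this to all $|O|\le1$ on a fixed window, with $\ell=R^{1/3}$ and $L=R^{2/3}$. Since $\bar O$ does not depend on $N$, the laws of $\X$ on that window form a Cauchy sequence in total variation. For the G$\beta$E centred at $N/2$, the limit must be $\Sine$. For a general $O$ we may now let $N\to\infty$ in \eqref{e:uniformN} with $R$ fixed, using the moment bound of Lemma \ref{l:cond} for uniform integrability. This gives $\Sb(O)-\bar O\prec\omega(\ell/L)^\alpha$.
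\end{proof}

\subsection{Bounds in total variation}\label{s:main}

In this section $\delta$ is small compared with $\e$, so that losses $R^{C\delta}$ are acceptable. In particular, an interval shorter than $R^\delta$ may be enlarged to that length. Bounded values of $R$ are absorbed in the constants. We fix a small $c_1\in(0,c_0)$, depending on $\kappa$ and $V$.

\begin{proof}[Proof of Theorem \ref{t:univ}(i) and (ii)]
For (ii), take $R=c_1d$ and $L=R^{1-\delta}$, and put the origin at the centre of $I$. The claim is trivial if $\ell>L$. Otherwise, \eqref{e:transfer} for all $|O|\le1$ proves it for the conditioning on the particles outside $J(L)$. The conditioning in (ii) is coarser, so convexity of the norm and Markov's inequality complete the proof. Part (i) follows by taking $d=N$ and averaging.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:mix}]
Let $F$ be a function of the configurations in $I_1$ and $I_2$, with $|F|\le1$. Let $\Sb_i$ denote integration of the $i$th argument against $\Sb_{I_i}$, and put $O=(1-\Sb_1)(1-\Sb_2)F$. The marginals of $\Delta_N$ and $\Delta_\infty$ vanish, so
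\begin{equation}\label{e:centre}
\Delta_N(F)=\E[O]-(\PP_{I_1}-\Sb_{I_1})\otimes(\PP_{I_2}-\Sb_{I_2})(F),\qquad\Delta_\infty(F)=\Sb(O).
\end{equation}
By Theorem \ref{t:univ}(i), the product term is at most $CN^{\e}(\ell_1\ell_2/N^2)^\alpha$. This is within \eqref{e:mix}, because $d\le N$ and we may assume $\e<2\alpha$.

Take $R=c_1d$ and $L=R^{1-\delta}$, and suppose first that $\ell_1,\ell_2\le L$. Let $J_i$ be the window of half-length $L$ concentric with $I_i$. Given regular configurations $\bt_i$ and slow polynomials $\Pi_i$ on $J_i$, define signed measures on configurations in $I_i$ by
\[
e_i(A)=\mu^{\bt_i}_{J_i}\big((A-\Sb(A))\,\Pi_i\big).
\]
Corollary \ref{c:transfer} says that $\|e_i\|\prec(\ell_i/L)^\alpha$. Hence
\begin{equation}\label{e:product}
\mu^{\bt_1}_{J_1}\otimes\mu^{\bt_2}_{J_2}(O\,\Pi_1\Pi_2)=(e_1\otimes e_2)(F)\prec(\ell_1\ell_2/L^2)^\alpha .
\end{equation}

Condition $\nu$ on the particles outside $J_1\cup J_2$, and apply Lemma \ref{l:cond} around each window. The conditional law is proportional to $e^{W_1+W_2+W_{12}}\mu^{\bt_1}_{J_1}\otimes\mu^{\bt_2}_{J_2}$, where $W_1,W_2$ are the tilts from that lemma and
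\[
W_{12}=\beta\iint\log|\gamma(t)-\gamma(u)|\,d\varsigma_1(t)\,d\varsigma_2(u).
\]
For small $c_1$, this integrand minus its central value extends to a bounded holomorphic function on the product of the discs of radius $R/4$. The conditional law is rigid with overwhelming probability. So Lemma \ref{l:tilt} and \eqref{e:product} give $\E[O]\prec(\ell_1\ell_2/L^2)^\alpha$.

If $\ell_1>L\ge\ell_2$, we resample in $J_2$ only. For each fixed value of its first argument, $O$ is bounded and has $\Sb_2$-mean zero, so we get the bound $(\ell_2/L)^\alpha$, which suffices. The case $\ell_2>L\ge\ell_1$ is symmetric, and if both lengths exceed $L$ there is nothing to prove. This establishes \eqref{e:mix}. Letting $N\to\infty$ and using Theorem \ref{t:univ}(i) gives the bound for $\Delta_\infty$.

For optimality, let $n_1,n_2$ count the points of $\Sine$ in $[0,\frac12]$ and $[d,d+\frac12]$, with $d$ an integer. The integrals of $1$ and of $\cos2\pi(t-u)$ over the product of these intervals are $1/4$ and $1/\pi^2$. So \eqref{e:FH} gives $|\Cov(n_1,n_2)|\asymp d^{-2\alpha}$ for every $\beta$, including $\beta=2$. All moments of $n_i$ are finite by Lemma \ref{l:cond}. Truncating $n_i$ at $d^{\e}$ shows that $\|\Delta_\infty\|\ge cd^{-2\alpha-2\e}$ for unit intervals and large integers $d$. A larger exponent in \eqref{e:mix} would pass to $\Delta_\infty$ and contradict this.
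\end{proof}

\begin{proof}[Proof of Theorem \ref{t:univ}(iii)]
Now take $R=c_0N$. If $d\le R^{3\delta}$, the claim follows from part (i) applied to the convex hull of $I_1\cup I_2$. If $d\ge R^{1-2\delta}$, it follows from Theorem \ref{t:mix}.

In the remaining range put $L=dR^{-\delta}$. Define $O,J_1,J_2$ as above, again leaving out $J_i$ if $\ell_i>L$. Let $J$ be the window of half-length $3d$ centred midway between $I_1$ and $I_2$. Under $\mu^{\bt}_J$, given the points outside $J_1\cup J_2$, the law is a product of two kernels tilted by the cross term $\beta\iint\log|t-u|\,d\varsigma_1d\varsigma_2$, which has radius $d/4$. By the argument for \eqref{e:subwindow}, a slow polynomial on $J$ becomes a sum of $O(1)$ products of slow polynomials on $J_1$ and $J_2$. Lemma \ref{l:tilt} and \eqref{e:product} thus show that $O$ has size $(\ell_1\ell_2/L^2)^\alpha$ on $J$.

Apply Corollary \ref{c:transfer} once more, from scale $3d$ to scale $R^{1-\delta}$. It gives
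\[
\E[O]-\Sb(O)\prec(\ell_1\ell_2/L^2)^\alpha\,(d/R^{1-\delta})^\alpha .
\]
Together with \eqref{e:centre} and the bound on its product term, this is the claim.
\end{proof}

\subsection{Submicroscopic test functions}\label{s:sub}Here $d\ge N^\tau$, so $R$ and $N$ are polynomially related. We take $\delta$ small compared with $\e$ and $\tau$. Call $\sum_jf(y_j)$ a \emph{narrow statistic} if $f$ is continuous and supported in an interval of length $O(N^\delta)$, with $\|f\|_1\prec1$ and $\|f\|_\infty\le N^C$. By Lemma \ref{l:wegner}, it has size $1$ on a window of length comparable to $N^\delta$, and so does $\sum_j|f(y_j)|$. Corollary \ref{c:transfer} therefore treats it exactly as it treats a bounded observable. The proofs in \S\ref{s:main} also apply to $F=A_1A_2$ when one or both factors are narrow statistics, since then $(e_1\otimes e_2)(F)=e_1(A_1)e_2(A_2)$.

\begin{proof}[Proof of Corollary \ref{c:two}]
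(a) Let $A_1,A_2$ be the narrow statistics of $\phi_{N^{-10}}(\cdot-t)$ and $\phi_{N^{-10}}(\cdot-t')$. Their means are $1+o(1)$. By Theorem \ref{t:univ}(iii) as just extended, their covariances under $\nu$ and under $\Sine$ differ by
\[
O_\prec\big(N^{C\delta}d^{-2\alpha}(d/N)^\alpha\big)=o(d^{-2\alpha}).
\]
The covariance under $\Sine$ is given by \eqref{e:FH}.

It remains to remove the smoothing. Move all the $x_k$ along a vector field that equals $1$ near $\T^{-1}(t)$, is supported within $1/N$ of that point, and has derivative $O(N)$. The logarithm of the density \eqref{d:ens}, including the Jacobian, changes at rate $O(N^3)$ for every configuration. The same holds at $t'$. So $\log R_1$ and $\log R_2$ are $CN^3$-Lipschitz near the points considered, and the smoothing changes $\mathfrak h_N$ by $O(N^{-7})$.

(b) Split the function $1/(N(x-z))$ by a smooth dyadic partition of unity in the variable $\T(x)-\T(E_z)$. After subtracting constants, we get
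\[
s(z)=\sum_rA_r+A_\infty ,
\]
where $r$ runs dyadically from $r_0=N^\delta$ to $c_1d$, and $A_r$ depends only on the points within $2r$ of $\T(E_z)$. The term $A_{r_0}$ is a narrow statistic. The other test functions have total variation $O(1/r)$ and $O(1/d)$, so \eqref{e:rig} gives $A_r\prec1/r$ for $r>r_0$, and $A_\infty\prec1/d$. Decompose $s(w)=\sum_rB_r+B_\infty$ likewise. Theorem \ref{t:mix} gives
\[
\sum_{r,r'}\Cov(A_r,B_{r'})\prec N^{C\delta}\sum_{r,r'}\frac1{rr'}\Big(\frac{rr'}{d^2}\Big)^\alpha\prec N^{C\delta}d^{-2\alpha},
\]
and clearly $\Cov(A_\infty,B_\infty)\prec d^{-2}$.

Within $c_1d$ of $\T(E_z)$, the test function of $B_\infty$ has derivative $O(d^{-2})$ in the unfolded variable. Let $B^{(r')}$ be the centred statistic obtained by setting this derivative to zero within $r'$ of $\T(E_z)$. It is a function of the particles outside that window, and $B_\infty-B^{(r')}\prec r'/d^2$. Telescoping over dyadic $r'\in[r,c_1d]$ and using Theorem \ref{t:univ}(ii),
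\[
\Cov(A_r,B_\infty)\prec N^{C\delta}\sum_{r'}\frac1r\Big(\frac r{r'}\Big)^\alpha\frac{r'}{d^2}\prec N^{C\delta}d^{-1-\alpha}.
\]
The same bound holds for $\Cov(A_\infty,B_r)$, and the upper bound follows.

If $\beta>2$, then $\alpha<1$, so the terms involving $A_\infty$ or $B_\infty$ are $o(d^{-2\alpha})$ for small $\delta$. For the imaginary parts, the remaining term is the integral of $\mathfrak h_N$ against two nonnegative functions supported within $2c_1d$ of $\T(E_z)$ and $\T(E_w)$. When $\eta_z=\eta_w=N^{-2}$, each function has mass comparable to $1$, all but $o(1)$ of which lies within $N^{-1/2}$ of its centre. The last claim now follows from (a).
\end{proof}

\subsection{Nearby scales}\label{s:base}

It remains to prove Proposition \ref{p:base}. In this section $L$ is an integer, and $\mu^{\bt}$ is the kernel on the window $(t_{-L-1},t_{L+1})$, which resamples the labels $|j|\le L$. By consistency and Lemma \ref{l:rigid}, a regular kernel on a window containing $J(2L)$ is a mixture of such measures, with data that are regular with overwhelming probability. So it suffices to prove
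\begin{equation}\label{e:goal}
\mu^{\bt}(O)-\mu^{\Z}(O)\prec(\ell/L)^\alpha
\end{equation}
for regular $\bt$, for $|O|\le1$ on $J(\ell)$, and for $L^{7/8}\le\ell\le cL$ with $c$ small. Note that $L^{-1/8}\le\ell/L$.

Write $O_\theta(\by)=O(\by+\theta)$. If $v$ is constant on $J(4\ell)$, then
\begin{equation}\label{e:flat}
\partial_vO_\theta=v(0)\,\partial_\theta O_\theta\qquad\text{for }|\theta|\le2\ell .
\end{equation}
Use this in \eqref{e:loop} with $v=\chi(\cdot/4\ell)$, first for mollifications of $O$. We find that $\theta\mapsto\mu^{\bt}(O_\theta)$ has Lipschitz constant $O_\prec(1)$ on $[-1,1]$. Replacing $O$ by $\int\phi_{L^{-1/8}}(\theta)O_\theta\,d\theta$ therefore costs $O_\prec(L^{-1/8})$. From now on we assume that $O$ lives on $J(\ell+1)$ and that
\begin{equation}\label{e:smoothO}
|\partial_\theta^pO_\theta|\le CL^{p/8}\qquad\text{for }p\le2 .
\end{equation}
Let $b=\lfloor L^{1/2}\rfloor$. We first show that the frozen particles near the boundary are invisible from the inside.

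\begin{lemma}[Boundary layer]\label{l:layer}
If $\bt,\bt'$ are regular and $t_j=t_j'$ for $|j|\ge L+2b$, then the laws of $\by\cap J(L/4)$ under $\mu^{\bt}$ and $\mu^{\bt'}$ differ by $O_\prec(L^{-1/4})$ in total variation.
\end{lemma}

\begin{proof}
Comparing both with $\bt\vee\bt'$, we may assume $\bt\le\bt'$. Couple the samples $\by\le\by'$ by Lemma \ref{l:mono}. The difference of their height functions, $\mathcal D=h'-h$, is nonnegative, integer valued and $O_\prec(1)$. It vanishes for $|t|\ge L+3b$.

Let $a=L-2b$ and $v=L^{-1}\phi_b*\sqrt{(a^2-t^2)_+}$. By Lemma \ref{l:poisson},
\[
\hl v=\frac1L\ \text{ on }J(L-3b),\qquad\int_{||t|-L|\le3b}\big|\hl v\big|\le C\sqrt{b/L}.
\]
Also $\|v''\|_1+\|v'''\|_1\le C/b$. So \eqref{e:loop} with $F=1$ shows that $Y_v$ has mean $O_\prec(1/b)$ under both measures. Subtracting the two means,
\begin{equation}\label{e:L1}
\frac1L\,\E\int_\R\mathcal D\prec\frac1b+\sqrt{\frac bL}\prec L^{-1/4}.
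\end{equation}

To turn \eqref{e:L1} into exact agreement, we resample once more. Let $r$ be independent and uniform on $[L/4,L/2]$. Let $\mathcal G$ be the event that $\mathcal D(\pm r)=0$ and that no point of $\by$ or $\by'$ lies within $1/L$ of $\pm r$. Since $\mathcal D$ is integer valued, \eqref{e:L1} shows that $\mathcal G$ fails with probability $O_\prec(L^{-1/4})$.

On $\mathcal G$, the two configurations have the same labels in $J(r)$. The density of $\mu^{\by'}_{J(r)}$ with respect to $\mu^{\by}_{J(r)}$ is proportional to the exponential of the linear statistic of a function $f$, where
\[
f'(u)=\beta\int_{|t|>r}\frac{\mathcal D(t)}{(t-u)^2}\,dt,\qquad\int_{J(r)}|f'|\le\Theta:=\beta\int_{|t|>r+1/L}\frac{\mathcal D(t)}{|t|-r}\,dt .
\]
By \eqref{e:parts}, this statistic oscillates by $O_\prec(\Theta)$ over regular configurations. Both kernels are rigid, so their distance is $O_\prec(\Theta)$ up to a negligible term. Averaging over $r$ and using \eqref{e:L1} gives $\E\,\Theta\prec L^{-1/4}$. Resampling in $J(r)$ preserves $\mu^{\bt}$ and $\mu^{\bt'}$, and the lemma follows.
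\end{proof}

\begin{lemma}[The exterior acts by a translation]\label{l:translate}
For every regular $\bt$ there is $\theta\prec1$ such that $\mu^{\bt}(O)-\mu^\Z(O_\theta)\prec\ell/L$.
\end{lemma}

\begin{proof}
By Lemma \ref{l:layer}, we may assume that $t_j=j$ for $|j|\le L+b$; to arrange this, interpolate $t_j-j$ linearly for $L+b\le|j|\le L+2b$. The window is then $J=J(L+1)$. For $\lambda\in[0,1]$, put $t_j^\lambda=j+\lambda(t_j-j)$ and $\mu_\lambda=\mu^{\bt^\lambda}$. Let $M=\sum_j(t_j-j)\delta_{t_j^\lambda}$. This measure is supported in $|u|\ge L+b$, and $|M|$ has mass $O_\prec(1)$ on each unit interval. Differentiating the density and using \eqref{e:parts},
\begin{equation}\label{e:score}
\partial_\lambda\mu_\lambda(F)=\Cov_{\mu_\lambda}\Big(F,\ \beta\pi\int_Jhq\Big),\qquad q(t)=\frac1\pi\int\frac{dM(u)}{(t-u)^2}.
\end{equation}
We construct a vector field $v$ with $\hl v$ close to $q$ on $J$.

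Let $b_0=L^{1/4}$ and $a=L-2b_0$. With $P$ as in Lemma \ref{l:poisson}, put $v_0=\int P(\cdot,u)\,dM(u)$. The formula for $P$ and its unimodality give
\[
\|v_0'\|_1\prec1,\qquad v_0^{(p)}\prec L^{-p}\ \text{ on }J(L/2)\text{ for each }p\ge0 .
\]
For $|u|\ge L+b$, the function differentiated on the right of \eqref{e:poisson} vanishes on $[-a,a]$, and its total variation on $J(L+2b_0)$ is at most $C\sqrt{b_0}\,(|u|-L)^{-3/2}$. Hence
\[
\int_{J(L+2b_0)}\big|\hl v_0-q\big|\prec\sqrt{b_0/b}\prec L^{-1/8},\qquad\text{and also}\qquad\int_{J(L+2b_0)}|q'|\prec\frac1b .
\]
Thus $v_1=\phi_{b_0}*v_0$ belongs to $C_c^\infty(J)$ and satisfies $\int_J|\hl v_1-q|\prec L^{-1/8}$ and $\|v_1''\|_1+\|v_1'''\|_1\prec1/b_0$. Finally, flatten it at the centre:
\[
v=v_1-\chi(\cdot/4\ell)\,(v_1-v_1(0)).
\]
The correction is $\ell/L$ times a dilate of a function on $[-2,2]$ whose $C^3$ norm is $O_\prec(1)$. The $L^1$ norm of $\hl$ of a function is invariant under dilation, so
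\[
\int_J\big|\hl v-q\big|\prec\ell/L,\qquad\mathcal E_v\prec L^{-1/4},\qquad v(0)\prec1 .
\]

Outside $J$ the height function is deterministic. We may therefore replace the second argument of the covariance in \eqref{e:score} by $Y_v$, at a cost $O_\prec(\ell/L)$. Then \eqref{e:loop} and \eqref{e:flat} give, for $|\theta|\le\ell$,
\[
\partial_\lambda\mu_\lambda(O_\theta)=c(\lambda)\,\partial_\theta\mu_\lambda(O_\theta)+O_\prec(\ell/L),\qquad c(\lambda):=v(0).
\]
Integrating along the curve $\theta(\lambda)=\int_\lambda^1c$ proves the lemma with $\theta=\theta(0)$.
\end{proof}

\begin{lemma}[Translations are almost invisible]\label{l:gauss}
If $\theta\prec1$, then $\mu^\Z(O_\theta)-\mu^\Z(O)\prec(\ell/L)^{2/\beta}+L^{-1/8}$.
\end{lemma}

\begin{proof}
Put $g(\theta)=\mu^\Z(O_\theta)$. We show that $g$ is almost periodic and almost a Gaussian convolution.

As a law on sets, $\mu^\Z$ translated by $1$ is the kernel that resamples the labels $-L+1,\dots,L+1$ of $\Z$. Both this kernel and $\mu^\Z$ are mixtures of kernels for the labels $|j|\le L-1$, with regular data that agree for $|j|\ge L+2$. Lemma \ref{l:layer} gives
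\begin{equation}\label{e:periodic}
g(\theta+1)-g(\theta)\prec L^{-1/4}\qquad\text{for }|\theta|\le\ell .
\end{equation}

Next let $v_*(t)=\int_{4\ell}^{L/4}\chi(t/r)\,dr/r$, and let $v$ be the positive multiple of $v_*$ for which
\[
v(0)=\beta\pi\int v\,\hl v=:\sigma^2 .
\]
By Lemma \ref{l:log}, the multiple is of order $1$ and
\[
\sigma^2=\frac{\log(L/\ell)}{\beta\pi^2}+O(1).
\]
In particular $\sigma\ge1$, because $\ell\le cL$. Put $Z=Y_v$. The same lemma gives $Z\prec1$ and $\mathcal E_v\prec1/\ell$, and shows that $v\,\hl v$ has total variation $O_\prec(1/\ell)$. Therefore
\[
\partial_vZ=\beta\pi\sum_j(v\,\hl v)(y_j)=\sigma^2+O_\prec(1/\ell).
\]

Let $Z'$ be an independent centred Gaussian variable of variance $\sigma^2$. Put $\psi(\zeta)=\chi(\zeta/\ell)O_\zeta$, and define
\[
\zeta_\lambda=\theta-(1-\cos\lambda)Z+Z'\sin\lambda,\qquad0\le\lambda\le\pi/2 .
\]
By \eqref{e:flat} and \eqref{e:smoothO},
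\[
\partial_v\big[\psi'(\zeta_\lambda)\big]=\sigma^2\cos\lambda\;\psi''(\zeta_\lambda)+O_\prec(L^{1/4}/\ell).
\]
The loop equation and Gaussian integration by parts now give
\[
\E[Z\psi'(\zeta_\lambda)]=\sigma^2\cos\lambda\;\E\psi''(\zeta_\lambda)+O_\prec(L^{1/4}/\ell),\qquad\E[Z'\psi'(\zeta_\lambda)]=\sigma^2\sin\lambda\;\E\psi''(\zeta_\lambda).
\]
The main terms cancel in $\frac d{d\lambda}\E\psi(\zeta_\lambda)=\E[(Z'\cos\lambda-Z\sin\lambda)\psi'(\zeta_\lambda)]$. Let $\varphi_\sigma$ be the density of $Z'$, and put $\tilde g(\theta)=\E\psi(\theta-Z)$, so that $|\tilde g|\le1$. Comparing $\lambda=0$ with $\lambda=\pi/2$,
\begin{equation}\label{e:conv}
g(\theta)=(\varphi_\sigma*\tilde g)(\theta)+O_\prec(L^{-1/4})\qquad\text{for }|\theta|\le\ell .
\end{equation}

Let $T=\lfloor L^{1/8}\rfloor$ and $K_T=T^{-1}\sum_{n=0}^{T-1}\varphi_\sigma(\cdot+n)$. Average \eqref{e:conv} over $\theta,\theta+1,\dots,\theta+T-1$ and use \eqref{e:periodic}. For $\theta\prec1$ this yields $g(\theta)=(K_T*\tilde g)(\theta)+O_\prec(L^{-1/8})$. By Lemma \ref{l:theta}, the Lipschitz constant of $K_T*\tilde g$ is at most
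\[
\|K_T'\|_1\le C\big(e^{-2\pi^2\sigma^2}+T^{-1}\big)\le C\big((\ell/L)^{2/\beta}+L^{-1/8}\big).\qedhere
\]
\end{proof}

Lemmas \ref{l:translate} and \ref{l:gauss} give \eqref{e:goal}. This completes the proof of Proposition \ref{p:base}.

\appendix

\section{Wegner estimate}

\begin{lemma}\label{l:wegner}
Let $1\le\ell\le R^C$. Let $f$ be continuous and supported in $J(\ell)$, with $\|f\|_1\prec1$ and $\|f\|_\infty\le R^C$. For regular $\bt$,
\[
\mu^{\bt}_{J(3\ell)}\Big(\sum_j|f(y_j)|\Big)\prec1 .
\]
In particular, $\sum_jf(y_j)$ and $\sum_j|f(y_j)|$ have size $1$ on $J(3\ell)$.
\end{lemma}

\begin{proof}
Take $v=\chi(\cdot/\ell)$ and $F=\int h|f|$ in \eqref{e:loop}. Then $\partial_vF=\sum_j|f(y_j)|$. By Lemma \ref{l:rigid}, each of $F$, $Y_v$ and $\mathcal E_v$ is $O_\prec(1)$, and so is every slow polynomial.
\end{proof}

\section{Elementary estimates}

\begin{lemma}\label{l:mixed}
Let $v$ be smooth and supported in an interval of length $L\ge2$, and let $K(t,u)=(v(t)-v(u))/(t-u)$. Then $\iint|\partial_t\partial_uK|\le C(\|v''\|_1+\|v'''\|_1)\log L$.
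\end{lemma}

\begin{proof}
Put $x=\lambda t+(1-\lambda)u$, so that $K=\int_0^1v'(x)d\lambda$. Differentiating and then integrating by parts in $\lambda$,
\[
\partial_t\partial_uK=\int_0^1\lambda(1-\lambda)v'''(x)\,d\lambda=\int_0^1\frac{(2\lambda-1)v''(x)}{t-u}\,d\lambda=\int_0^1\frac{v'(t)+v'(u)-2v'(x)}{(t-u)^2}\,d\lambda .
\]
Use the three expressions for $|t-u|\le1$, for $1\le|t-u|\le L$ and for $|t-u|\ge L$ respectively, together with $\|v'\|_1\le L\|v''\|_1$.
\end{proof}

\begin{lemma}\label{l:poisson}
Let $a>0$. Then $\hl\sqrt{(a^2-t^2)_+}=1-\mathbf 1_{|t|>a}\,|t|\,|t^2-a^2|^{-1/2}$. For $|u|>a$, the Poisson kernel
\[
P(t,u)=\frac1{\pi|t-u|}\Big(\frac{(a^2-t^2)_+}{u^2-a^2}\Big)^{1/2}
\]
is unimodal in $t$, with maximum $a/(\pi(u^2-a^2))$. Let $\varrho(z)$ be the branch of $\sqrt{z^2-a^2}$ off $[-a,a]$ that behaves like $z$ at infinity. Then, for $t\ne u$,
\begin{equation}\label{e:poisson}
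\hl P(\cdot,u)(t)-\frac1{\pi(t-u)^2}=\frac1\pi\,\partial_t\,\frac{\re\varrho(t)}{(t-u)\varrho(u)} .
\end{equation}
\end{lemma}

\begin{proof}
Comparing jumps across $[-a,a]$, poles, and values at infinity, we have
\[
\frac1\pi\int_{-a}^a\frac{\sqrt{a^2-t^2}}{z-t}\,dt=z-\varrho(z),\qquad\int_{-a}^a\frac{P(t,u)}{z-t}\,dt+\frac1{z-u}=\frac{\varrho(z)}{(z-u)\varrho(u)}-\frac1{\varrho(u)} .
\]
Take real parts on the real axis and differentiate. The only critical point of $P(\cdot,u)$ in $(-a,a)$ is $t=a^2/u$.
\end{proof}

\begin{lemma}\label{l:log}
Let $1\le a\le b/2$ and $v_*(t)=\int_a^b\chi(t/r)\,dr/r$. Then $v_*=\log(b/a)$ on $[-a,a]$, and
\[
\int v_*\,\hl v_*=\pi\log(b/a)+O(1).
\]
The norms $\|v_*\|_\infty$, $\|v_*'\|_1$ and $\|\hl v_*\|_1$ are $O(\log(b/a))$. The norms $\|v_*''\|_1$, $\|v_*'''\|_1$, $\|\hl v_*\|_\infty$ and $\|(\hl v_*)'\|_1$ are $O(1/a)$.
\end{lemma}

\begin{proof}
The norm bounds follow by scaling under the integral. With $\hat f(\xi)=\int e^{i\xi t}f(t)\,dt$, we have $\int_0^\infty\hat\chi=\pi$. Hence, writing $k(x)=\min(|x|,1/|x|)$,
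\[
|\xi|\,\hat v_*(\xi)=\int_{a|\xi|}^{b|\xi|}\hat\chi=\pi\,\mathbf 1_{1/b<|\xi|<1/a}+O\big(k(a\xi)+k(b\xi)\big).
\]
Insert this in $\int v_*\,\hl v_*=\frac1{2\pi}\int|\xi|\,|\hat v_*|^2d\xi$.
\end{proof}

\begin{lemma}\label{l:theta}
Let $\varphi_\sigma$ be the centred Gaussian density of variance $\sigma^2\ge1$, and let $K_T=T^{-1}\sum_{n=0}^{T-1}\varphi_\sigma(\cdot+n)$. Then $\|K_T'\|_1\le C(e^{-2\pi^2\sigma^2}+T^{-1})$.
\end{lemma}

\begin{proof}
By Poisson summation, $\vartheta=\sum_{n\in\Z}\varphi_\sigma'(\cdot+n)$ is bounded by $Ce^{-2\pi^2\sigma^2}$. For each $x$, the indicators $\mathbf 1_{0\le n<T}$ and $\mathbf 1_{-T\le x-n\le0}$ differ for at most $2(1+|x|)$ integers $n$. Therefore
\[
\big\|TK_T'-\vartheta\,\mathbf 1_{[-T,0]}\big\|_1\le2\int(1+|x|)\,|\varphi_\sigma'(x)|\,dx\le C.\qedhere
\]
\end{proof}

\end{document}
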